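\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Gap}{\operatorname{Gap}}

\title{The Optimal Deterministic Complexity of Smooth Minimax Problems under the Two-Sided Polyak--\L{}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the deterministic first-order complexity, in unrestricted dimension, of unconstrained minimax problems whose payoff is $L$-smooth and satisfies a Polyak--\L{}ojasiewicz (PL) inequality for each player, with constants $\mu_1$ and $\mu_2$. Let $\kappa_i=L/\mu_i$ exceed an absolute constant, and let $0<\varepsilon<1/16$. We prove that reducing the duality gap by the factor $\varepsilon$ takes $\Theta(\kappa_1\kappa_2\log(1/\varepsilon))$ evaluations of the payoff and its gradient. The new part is the lower bound, which replaces the sum $\kappa_1+\kappa_2$ inherited from PL minimization by the product $\kappa_1\kappa_2$. The matching upper bound is attained by the Euler scheme of a proximal neurodynamic model based on smoothed gradient descent--ascent. With suitable time-varying gains, this model converges in fixed time. In particular, it solves smooth unconstrained problems that are strongly pseudomonotone in each block separately, on which scaled descent--ascent dynamics can fail for every choice of a common gain.
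\end{abstract}

\noindent{\bf Keywords} Minimax Optimization, Polyak--\L{}ojasiewicz Condition, Lower Complexity Bounds, Proximal Neurodynamic Models, Fixed-Time Convergence.

\section{Introduction}

Let $\R^l$ and $\R^m$ carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider the minimax optimization problem (MOP)
\begin{equation}\label{MOP}
\inf_{w\in\R^l}\ \sup_{y\in\R^m}\ \M(w,y),
\end{equation}
where $\M$ is smooth but need not be convex in $w$ or concave in $y$. Such problems arise in robust control, games and adversarial learning.

Neurodynamic methods treat \eqref{MOP} as a variational inequality for $\Upsilon=(\nabla_w\M,-\nabla_y\M)$ and follow a differential equation to its solution. Suitable gains give fixed-time (FXT) convergence, meaning that the settling time is bounded independently of the initial state \cite{Polyakov,Garg,AGN}. Khan, Varshney and Ahmad \cite{KVA} studied such a model with time-varying gains, and applied it with the aim of solving MOPs quickly outside the convex--concave regime. They introduce one modulus for each player, but their convergence result assumes that the joint operator $\Upsilon$ is strongly pseudomonotone.

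Separate assumptions on the two players do not give this joint property (Section~\ref{sec:ex}). What they give is a Polyak--\L{}ojasiewicz (PL) inequality for each player (Section~\ref{sec:block}). This \emph{two-sided PL condition} is a standard hypothesis for the global solution of nonconvex--nonconcave problems \cite{YKH,CYL,Lyap}. We ask how fast such problems can be solved. The settling time cannot answer this, because larger gains make it as short as we please. We therefore count the gradient evaluations that an implementation must perform.

Let $\kappa_1,\kappa_2$ be the condition numbers of the players. Yang, Kiyavash and He \cite{YKH} proved that alternating gradient descent--ascent converges linearly, with $O(\kappa_1\kappa_2^2)$ evaluations per digit of accuracy. A proximal scheme of Chen, Yao and Luo \cite{CYL} reduces the dependence to $\kappa_1\kappa_2$, at the price of further logarithmic factors. In the other direction, the theorem of Yue, Fang and Lin \cite{YFL} on PL minimization gives $\Omega((\kappa_1+\kappa_2)\log(1/\varepsilon))$. This is the best earlier lower bound for the class that we know of. The strongly convex--strongly concave subclass gives only $\Omega(\sqrt{\kappa_1\kappa_2}\log(1/\varepsilon))$ \cite{ZHZ}. Thus, for $\kappa_1=\kappa_2=\kappa$, the exponent of $\kappa$ was known only to lie between $1$ and $2$.

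Lower bounds for finding stationary points are available when only the maximizing player is well behaved. The nonconvex--strongly concave case was treated in \cite{LTZJ,ZYGKH}, and the nonconvex--PL case recently by Pan and Li \cite{PanLi}. The standard technique makes the minimizing player wait while the maximizing player works through a long chain of coordinates. In the two-sided class, waiting is forbidden. Whatever $y$ is, the minimizing player must have a steep way down to a global best response, and that way must not reveal the saddle point.

The contributions of this paper are the following.
\begin{enumerate}
\item We prove that every deterministic first-order method needs $\Omega(\kappa_1\kappa_2\log(1/\varepsilon))$ evaluations on smooth unconstrained two-sided PL problems of sufficiently large dimension, provided that $\kappa_1,\kappa_2$ exceed an absolute constant and $\varepsilon<1/16$. No linear-span assumption is made on the method.
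\item We show that this bound is attained up to an absolute constant. The method and its Lyapunov function are those of smoothed gradient descent--ascent \cite{ZXSL,YOLH}. We include a short analysis in order to match the logarithmic factor exactly.
\item The same analysis gives an FXT neurodynamic model for smooth unconstrained two-sided PL problems, and hence for blockwise strongly pseudomonotone ones.
\end{enumerate}
Our construction uses the chains and the resisting oracle of Carmon, Duchi, Hinder and Sidford \cite{CDHS}, geometrically decreasing scales as in \cite{YFL}, and chains of the opposing player inserted as in \cite{LTZJ,ZYGKH}. The new ingredients are those that secure both PL inequalities at once. They are outlined in Section~\ref{sec:chain}.

\section{Preliminary Results with Notations}

For a vector $x$, put $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$ componentwise. A function is \emph{$L$-smooth} if it is differentiable with $L$-Lipschitz gradient, and \emph{$O(1)$-smooth} if this holds with an absolute constant. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We do not optimize them.

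\medskip
\noindent\textbf{Assumption (A1).} $\M$ is $L$-smooth on $\R^l\times\R^m$.

\medskip
\noindent\textbf{Assumption (A2).} There are $\mu_1,\mu_2\in(0,L]$ such that, for all $(w,y)$,
\[
\|\nabla_w\M(w,y)\|^2\ge2\mu_1\big(\M(w,y)-\inf\M(\cdot,y)\big),\qquad
\|\nabla_y\M(w,y)\|^2\ge2\mu_2\big(\sup\M(w,\cdot)-\M(w,y)\big).
\]

We write $\kappa_i=L/\mu_i$ and measure accuracy by the duality gap
\[
\Gap(w,y)=\sup\M(w,\cdot)-\inf\M(\cdot,y).
\]
Under (A2) the gap is finite. It vanishes exactly at saddle points.

\begin{definition}
A \emph{deterministic first-order method} knows $l,m,L,\mu_1,\mu_2,\varepsilon$. At each query point it receives $\M$ and $\nabla\M$. Each query point, and the output, is an arbitrary function of the earlier answers. Let $\mathcal N(\kappa_1,\kappa_2,\varepsilon)$ be the least $T$ for which some such method, in all dimensions and for every $\M$ satisfying (A1) and (A2), uses at most $T$ queries and outputs $(w,y)$ with $\Gap(w,y)\le\varepsilon\Gap(0,0)$.
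\end{definition}

Multiplying $\M$ by a constant shows that this number depends on $L,\mu_1,\mu_2$ only through $\kappa_1,\kappa_2$.

\begin{lemma}\label{lem:smooth}
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $A\ge0$ is $L$-smooth on a Euclidean space, then $\|\nabla A\|^2\le2LA$.
\item A sum of $L$-smooth functions in which each coordinate occurs in at most two summands is $2L$-smooth.
\item Let $H$ be positively homogeneous of degree one on $[0,\infty)^2$, with locally Lipschitz gradient away from the origin. If $A,B\ge0$ are $L$-smooth, then $H(A,B)$ is $C_HL$-smooth, where $C_H$ depends only on $H$. Its gradient vanishes where $A=B=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), evaluate $A$ after a gradient step of size $1/L$. In (ii), the sum is a separable $L$-smooth function composed with a linear map of norm at most $\sqrt2$.

In (iii), homogeneity shows that $\nabla H$ is bounded and has local Lipschitz constant $O(1/(A+B))$ at $(A,B)$. By (i), $\|\nabla A\|^2+\|\nabla B\|^2\le2L(A+B)$. So $H_A\nabla A+H_B\nabla B$ has local Lipschitz constant at most $C_HL$ on the open set $\{A+B>0\}$, and tends to zero at its boundary. Where $A+B=0$, the bound $|H(A,B)|=O(A+B)$ shows that the gradient exists and is zero. Splitting a segment at its first and last points in $\{A+B=0\}$ gives the global Lipschitz bound.
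\end{proof}

\begin{definition}
Assign to each coordinate of $(w,y)$ a positive integer, called its \emph{depth}. We call $\M$ \emph{graded} if the following holds for every integer $t\ge0$: at a point whose coordinates of depth greater than $t$ vanish, all partial derivatives of depth greater than $t+1$ vanish.
\end{definition}

The next lemma is the usual resisting-oracle argument; compare \cite{CDHS}.

\begin{lemma}\label{lem:resist}
Let $\M$ be graded on $\R^l\times\R^m$, and fix a deterministic first-order method that makes at most $T$ queries. There are matrices $Q_1\in\R^{(l+T+1)\times l}$ and $Q_2\in\R^{(m+T+1)\times m}$ with orthonormal columns and the following property. If $(\hat w,\hat y)$ is the output of the method on $\M(Q_1^\top\cdot,Q_2^\top\cdot)$, then all coordinates of $(Q_1^\top\hat w,Q_2^\top\hat y)$ of depth greater than $T$ vanish.
\end{lemma}

\begin{proof}
We may assume that there are exactly $T$ queries. When query $t$ is announced, choose the columns of depth $t$ orthonormal, and orthogonal to the columns already chosen and to the corresponding components of the first $t$ query points. All later columns will also be orthogonal to these components. Hence query $t$ has no nonzero coordinate of depth $t$ or more. Since $\M$ is graded, the answer involves only columns of depth at most $t$, so it can be given now. After the output is announced, choose all remaining columns orthogonal to it as well.
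\end{proof}

This change of variables preserves (A1), (A2) and the gap, because $Q_i^\top$ is onto and $Q_i$ preserves norms.

\section{Main Results}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\kappa_0>0$ such that, for all $\kappa_1,\kappa_2\ge\kappa_0$ and $0<\varepsilon<1/16$,
\[
c\,\kappa_1\kappa_2\log\frac1\varepsilon\ \le\ \mathcal N(\kappa_1,\kappa_2,\varepsilon)\ \le\ C\,\kappa_1\kappa_2\log\frac1\varepsilon .
\]
The upper bound holds for all $\kappa_1,\kappa_2\ge1$. The lower bound already holds in dimension $O(\kappa_1\kappa_2\log(1/\varepsilon))$.
\end{theorem}

\subsection{A Proximal Neurodynamic Model and the Upper Bound}\label{sec:upper}

Divide $\M$ by $L$, so that $L=1$ and $\mu_i=1/\kappa_i$. Add a proximal center $z\in\R^l$, and put $X=(w,y,z)$ and $\widehat\M(X)=\M(w,y)+\|w-z\|^2$. The partial gradients of $\widehat\M$ are
\[
r_1=\nabla_w\M+2(w-z),\qquad r_2=\nabla_y\M,\qquad r_3=2(z-w).
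\]
With $\nu=1/(256\kappa_2)$, the model and its squared residual are
\begin{equation}\label{model}
\dot X=\mathcal R(X):=\big(-r_1,\ \tfrac14r_2,\ -\nu r_3\big),\qquad
\mathcal D:=\|r_1\|^2+\|r_2\|^2+\nu\|r_3\|^2\ge\|\mathcal R\|^2 .
\end{equation}

\begin{lemma}\label{lem:lyap}
Under (A1) with $L=1$ and (A2), there is an $O(1)$-smooth function $\mathfrak V\ge0$ such that $\mathfrak V(0)\le3\Gap(0,0)$ and
\[
\langle\nabla\mathfrak V,\mathcal R\rangle\le-\tfrac1{16}\mathcal D,\qquad
\mathfrak V\le322\,\kappa_1\kappa_2\mathcal D,\qquad
\Gap(w,y)\le256\,\kappa_1\kappa_2\mathcal D .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G(w)=\sup\M(w,\cdot)$ and $v=\inf\mathcal G$, so that $v\ge\inf\M(\cdot,y)$ for every $y$. Define
\[
S(y,z)=\min_w\widehat\M(w,y,z),\qquad \Phi(z)=\min_w\big\{\mathcal G(w)+\|w-z\|^2\big\}.
\]
Both objectives are $1$-strongly convex in $w$. Their minimizers $\hat w(y,z)$ and $w^\circ(z)$ are therefore Lipschitz with absolute constants, and
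\[
\nabla_yS=\nabla_y\M(\hat w,y),\qquad \nabla_zS=2(z-\hat w),\qquad \nabla\Phi=2(z-w^\circ).
\]
So $\mathfrak V=(\widehat\M-S)+(\Phi-S)+(\Phi-v)$ is $O(1)$-smooth. Each of its three terms is nonnegative, and is at most $\Gap(0,0)$ at the origin.

Strong convexity gives $\|r_2-\nabla_yS\|\le\|w-\hat w\|\le\|r_1\|$. Together with (A2), it also gives
\begin{equation}\label{eq:B}
\tfrac12\|\hat w-w^\circ\|^2\le\Phi-S\le\mathcal G(\hat w)-\M(\hat w,y)\le\tfrac{\kappa_2}2\|\nabla_yS\|^2\le\kappa_2\big(\|r_1\|^2+\|r_2\|^2\big).
\end{equation}
Since $\nabla\mathfrak V=(r_1,\ r_2-2\nabla_yS,\ r_3+4(\hat w-w^\circ))$, we obtain
\begin{align*}
\langle\nabla\mathfrak V,\mathcal R\rangle
&\le-\|r_1\|^2-\tfrac14\|r_2\|^2+\tfrac12\|r_1\|\|r_2\|-\tfrac\nu2\|r_3\|^2+8\nu\|\hat w-w^\circ\|^2\\
&\le-\tfrac7{16}\|r_1\|^2-\tfrac1{16}\|r_2\|^2-\tfrac\nu2\|r_3\|^2\le-\tfrac1{16}\mathcal D .
\end{align*}
By (A2), $\Gap\le\frac{\kappa_1}2\|r_1+r_3\|^2+\frac{\kappa_2}2\|r_2\|^2\le256\kappa_1\kappa_2\mathcal D$. Finally,
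$\mathfrak V=2(\Phi-S)+(\M-v)+\frac14\|r_3\|^2$ and $\M-v\le\Gap$. With \eqref{eq:B}, this gives $\mathfrak V\le(2+256+64)\kappa_1\kappa_2\mathcal D$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $L_1$ be an absolute smoothness constant for $\mathfrak V$. Run $X_{k+1}=X_k+\mathcal R(X_k)/(16L_1)$ from $X_0=0$, at the cost of one query per step. By Lemma~\ref{lem:lyap},
\begin{equation}\label{eq:euler}
0\le\mathfrak V(X_{k+1})\le\mathfrak V(X_k)-\frac{\mathcal D(X_k)}{512L_1}.
\end{equation}
Hence $\mathfrak V(X_k)\le3e^{-ck/(\kappa_1\kappa_2)}\Gap(0,0)$. Among the $\lceil\kappa_1\kappa_2\rceil$ iterates starting with $X_k$, output the one with the least $\mathcal D$. Summing \eqref{eq:euler} shows that it has $\mathcal D\le C\mathfrak V(X_k)/(\kappa_1\kappa_2)$, so its gap is at most $C\mathfrak V(X_k)$. It remains to take $k=\lceil C\kappa_1\kappa_2\log(1/\varepsilon)\rceil$.
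\end{proof}

\subsection{Delays and Gated Chains}\label{sec:chain}

We turn to the lower bound. Fix positive integers $K,n,J$. They will be of order $\kappa_1$, $\kappa_2$ and $\log(1/\varepsilon)$, and no constant below depends on them.

The plan is as follows. One player, the \emph{leader}, must discover coordinates $a_1,\dots,a_K$ in order, and then a \emph{key} $\xi$. Each step is closed by a gate. The gate opens only after the other player, the \emph{follower}, has discovered about $n$ coordinates of a delay. The first new ingredient is that $a_k$ is also the scale of the $k$th delay. A leader facing a closed gate can thus keep lowering the payoff by increasing $a_k$, and is stopped only after gaining a fixed amount. The second is to run two copies with the roles exchanged, and to combine them so that a copy ceases to matter once it is lower than the other by a fixed ratio. A leader who is stopped in one copy will then be at an exact best response, or will have a large enough gradient as the follower of the other copy.

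We use three scalar functions. Let $\sigma$ be $C^\infty$, with $\sigma=0$ on $(-\infty,1]$, $\sigma=1$ on $[2,\infty)$ and $0\le\sigma'\le2$. Let
\[
\phi(t)=\tfrac12\big(1+\sin\tfrac t2\big)\ \text{ on }[-\pi,\pi],\qquad \rho(t)=\cos^2t\ \text{ on }[0,\tfrac\pi2],
\]
both extended continuously by constants. All three functions are $O(1)$-smooth, take values in $[0,1]$ and have compactly supported derivatives. Moreover,
\begin{equation}\label{eq:phi}
\phi'\ge\tfrac18\ \text{ on }[-2,2],\qquad
(\phi')^2\ge\tfrac18(1-\phi)\ \text{ on }[0,\infty),\qquad
\phi(t)\le\tfrac12,\ \ |t|\phi'(t)\le\tfrac12\ \text{ for }t\le0 .
\end{equation}

For $a>0$ and $b\in\R^{2n}$, put $s=a/\sqrt{2n}$, $t_i=b_i/s$ and $t_0=2$. Define the \emph{delay} by
\[
q(a,b)=\frac1{2n}\sum_{i=1}^{2n}\big(1-\sigma(t_{i-1})\phi(t_i)\big)\in[0,1],\qquad P(a,b)=a^2q(a,b).
\]
For $a\le0$, put $P=q=0$.

\begin{lemma}\label{lem:delay}
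The function $P$ is $O(1)$-smooth and nonincreasing in each $b_i$, and
\[
P\le128\,n\big(\|\nabla_bP\|^2+\|b_-\|^2\big).
\]
For $a>0$ we have $a\,\partial_aq\ge-q$, and hence $\partial_aP\ge aq$.
\end{lemma}

\begin{proof}
Consider the function of $(s,x,x')\in\R^3$ equal to $s^2(1-\sigma(x/s)\phi(x'/s))$ for $s>0$ and to $0$ for $s\le0$. Since $\sigma'$ and $\phi'$ are Lipschitz with compact support, its gradient is $O(s_+)$ and has a bounded local Lipschitz constant on $\{s>0\}$. So it is $O(1)$-smooth, and the same holds with $\sigma$ replaced by $1$. Now $P$ is a separable sum of such functions composed with the linear map $(a,b)\mapsto((s,b_{i-1},b_i))_i$, where $b_0=0$. This map has norm at most $\sqrt2$, so $P$ is $O(1)$-smooth. Monotonicity in $b$ is clear.

Let $a>0$. If all $t_i\ge2$, then $\|\nabla_bP\|^2=s^2\sum_i\phi'(t_i)^2\ge P/8$. Otherwise, let $i$ be the first index with $t_i<2$, so that $\sigma(t_{i-1})=1$. If $t_i\ge-2$, then $|\partial_{b_i}P|\ge s/8$. If $t_i<-2$, then $\|b_-\|\ge2s$. In both cases the inequality follows from $P\le2ns^2$.

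Finally,
\[
a\,\partial_aq=\frac1{2n}\sum_i\big(t_{i-1}\sigma'(t_{i-1})\phi(t_i)+\sigma(t_{i-1})\,t_i\phi'(t_i)\big).
\]
The $i$th summand is nonnegative if $t_i\ge0$. If $t_i<0$, then by \eqref{eq:phi} it is at least $-\frac12\ge-(1-\sigma(t_{i-1})\phi(t_i))$.
\end{proof}

Now let $h>0$, $a\in\R^K$, $\xi\in\R$ and $b=(b_1,\dots,b_K)\in(\R^{2n})^K$. Write $a_{K+1}=\xi$, $P_k=P(a_k,b_k)$, $q_k=q(a_k,b_k)$ and $\gamma_k=\sigma(8q_k)$. The $k$th gate is closed when $\gamma_k=1$. Define
\begin{align*}
V(a,\xi,b)&=\sum_{k=1}^K\Big[17P_k+h^2\sigma(a_k/h)\big(\gamma_k+(1-\gamma_k)\phi(a_{k+1}/h)\big)\Big],\\
V_0(a,\xi)&=\sum_{k=1}^Kh^2\sigma(a_k/h)\phi(a_{k+1}/h)\le Kh^2 .
\end{align*}

\begin{lemma}\label{lem:chain}
The function $V$ is $L_V$-smooth for an absolute constant $L_V\ge1$ that does not depend on $h$. Moreover:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $V$ is nondecreasing in $a_1,\dots,a_{K+1}$ and nonincreasing in every coordinate of $b$.
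\item $0\le V_0\le V\le18\|a\|^2$ and $V-V_0\le Cn(\|\nabla_bV\|^2+\|b_-\|^2)$.
\item Suppose that $a_1\ge2h$, $a_{K+1}<2h$, and $a_k\ge-2h$ for all $k\le K+1$. Then $\partial_{a_k}V\ge\frac1{16}\max\{a_k,2h\}$ for some $k\le K+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $q$ is homogeneous of degree zero, rescaling reduces the smoothness claim to $h=1$. Lemma~\ref{lem:smooth}(i) gives $\|\nabla P_k\|\le C|a_k|$. So on $\{a_k\ge1/2\}$ the function $q_k=P_k/a_k^2$ has a bounded Lipschitz gradient, with absolute constants. The factor $\sigma(a_k)$ vanishes for $a_k\le1$. Hence every summand of $V$ is $O(1)$-smooth, and Lemma~\ref{lem:smooth}(ii) applies.

(i) We use $h^2\sigma(a_k/h)\le a_k^2$. For $a_k>0$, Lemma~\ref{lem:delay} shows that the derivative of the $k$th summand in $a_k$ is at least
\begin{equation}\label{eq:own}
17a_kq_k-16h^2\sigma(a_k/h)\,q_k/a_k\ge a_kq_k .
\end{equation}
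For $a_k\le0$ it is zero. The derivative of the same summand in $a_{k+1}$ is
\begin{equation}\label{eq:next}
h\,\sigma(a_k/h)(1-\gamma_k)\phi'(a_{k+1}/h)\ge0 .
\end{equation}
The second term of the summand is nondecreasing in $q_k$. Therefore $\nabla_{b_k}V\le17\nabla_{b_k}P_k\le0$ componentwise.

(ii) The first chain of inequalities is immediate. Since $\gamma_k\le8q_k$, we have $V-V_0\le25\sum_kP_k$. Now apply Lemma~\ref{lem:delay} and the componentwise bound just proved.

(iii) Let $k+1$ be the first index with $a_{k+1}<2h$, so that $a_k\ge2h$. If $q_k\ge1/8$, then \eqref{eq:own} gives $\partial_{a_k}V\ge a_k/8$. Otherwise $\gamma_k=0$, and \eqref{eq:next} gives $\partial_{a_{k+1}}V\ge h/8$.
\end{proof}

\subsection{Blocks and Their Nearly Stationary Points}

Fix the absolute constants
\[
\eta=\frac1{16\cdot200^2L_V},\qquad \beta=\frac\eta{400},\qquad \Lambda=\frac{2000L_V}\eta,\qquad \tau=\frac\beta\Lambda,
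\]
and take $h=\tau/\sqrt K$. Let $\psi(v)=\eta\,\sigma(v/(4\eta))$. Then $0\le\psi'\le\frac12$, $\psi=0$ on $(-\infty,4\eta]$, and $\psi=\eta$ on $[8\eta,\infty)$. In particular $\psi(V_0)=0$, because $V_0\le\tau^2$.

For $A,r\ge0$, put
\[
E(A,r)=\begin{cases}r,&A\le r,\\ r+(A-r)^2/(2A),&A>r.\end{cases}
\]
This function satisfies the hypothesis of Lemma~\ref{lem:smooth}(iii), and
\begin{equation}\label{eq:E}
\max\{A/2,r\}\le E\le\max\{A,r\},\qquad \partial_AE=\tfrac12(1-r^2/A^2)_+,\qquad \partial_rE=\min\{1,r/A\}.
\end{equation}

A \emph{block} depends on $(a,\xi,b)$ and on two further scalars: the key $\xi^\circ$ of the preceding block, and a key $\tilde\xi$ that belongs to the follower. With $\omega=(1-\rho(\tilde\xi))(1-\phi(\xi))\in[0,1]$, define
\begin{equation}\label{eq:u}
\begin{split}
u={}&\Lambda E\big(\|a\|^2,\rho(\xi)\big)-\beta V-(1-\omega)\psi(V)\\
&+h^2\rho(\xi)\big[1-(1-\rho(\xi^\circ))\phi(a_1/h)\big]+\|a_-\|^2+\xi_-^2 .
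\end{split}
\end{equation}
The leader minimizes $u$ and the follower maximizes it. The first term confines $a$ to a ball that shrinks as the key increases. The term in square brackets starts the chain once the preceding key has been found. The factor $1-\omega$ lets a stopped leader move on when the follower already holds $\tilde\xi$.

Let $\bar u$ be the expression \eqref{eq:u} with $V_0$ in place of $V$. It depends only on $(a,\xi,\xi^\circ)$.

\begin{lemma}\label{lem:block}
The function $u$ is $O(1)$-smooth in all its variables. It is nonincreasing in $\xi$ and $\xi^\circ$, and nondecreasing in $\tilde\xi$ and in the coordinates of $b$. It vanishes when $a=0$ and $\xi=\pi/2$. Writing $g=\|\nabla_{(a,\xi)}u\|$ and $\rho=\rho(\xi)$, we have:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\Lambda\rho/2\le u\le\bar u\le2u$ and $\bar u-u\le Cn(\|\nabla_bu\|^2+\|b_-\|^2)$.
\item If $\rho\ge1-\tau$, then $u\ge\Lambda-1.1\eta$ and $\bar u\ge\Lambda-0.1\eta$.
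\item $u\le3\Lambda(\rho+g^2)$. If $\xi\ge2h$, then $\rho\le g^2/h^2$.
\item If $\xi<2h$, $\rho(\xi^\circ)\le\frac12$ and $g\le\tau h$, then $u\le\Lambda-0.95\eta$ and $\rho(\tilde\xi)\ge1-\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:smooth}(i) and \ref{lem:chain}(ii),
\begin{equation}\label{eq:gradV}
\|\nabla V\|^2\le2L_VV\le36L_V\|a\|^2 .
\end{equation}
So $\nabla V$ is bounded wherever $V\le8\eta$. It follows that $\psi(V)$ is bounded and has a bounded Lipschitz gradient, with absolute constants. The same is true of $\omega$ and of $h^2\phi(a_1/h)$. Together with Lemma~\ref{lem:smooth}(iii), this shows that $u$ is $O(1)$-smooth.

Put
\[
\alpha=\beta+(1-\omega)\psi'(V)\in[\beta,1],\qquad
\lambda=\Lambda\big(1-\rho^2/\|a\|^4\big)_+,\qquad
\iota=h\rho\,(1-\rho(\xi^\circ))\phi'(a_1/h),
\]
with $\lambda=0$ if $a=0$. Let $e_1$ be the first coordinate vector of $\R^K$. Differentiation gives $\nabla_bu=-\alpha\nabla_bV$ and
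\begin{align}
-\nabla_au&=\alpha\nabla_aV+\iota e_1+2a_--\lambda a,\label{eq:da}\\
-\partial_\xi u&\ge\Lambda\,\partial_rE\,|\rho'(\xi)|+\alpha\,\partial_\xi V+\psi(V)(1-\rho(\tilde\xi))\phi'(\xi)+2\xi_- .\label{eq:dxi}
\end{align}
Every term on the right of \eqref{eq:dxi} is nonnegative; the first is read as zero when $a=0$ and $\rho=0$. This proves the monotonicity in $b$ and $\xi$. The monotonicity in $\xi^\circ$ and $\tilde\xi$, and the value at $a=0$, $\xi=\pi/2$, can be read from \eqref{eq:u}. Looking at the negative coordinates in \eqref{eq:da} and \eqref{eq:dxi}, and using $\|\lambda a-2a_-\|\ge\lambda\|a\|$, we also get
\begin{equation}\label{eq:two}
\|a_-\|^2+\xi_-^2\le g^2/4,\qquad \lambda\|a\|\le\alpha\|\nabla V\|+\iota+g .
\end{equation}

(i) We have $\beta V+\psi(V)\le V\le36E$, so $u\ge(\Lambda-36)E\ge\Lambda E/2\ge\Lambda\rho/2$. Since $\psi(V_0)=0$ and $\beta+\psi'\le1$,
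\[
0\le\bar u-u\le V-V_0\le36E\le u .
\]
The last claim follows from Lemma~\ref{lem:chain}(ii) and $\alpha\ge\beta$.

(ii) Both $\bar u$ and $u+\eta$ are at least $(\Lambda-36\beta)E\ge(\Lambda-36\beta)(1-\tau)\ge\Lambda-37\beta\ge\Lambda-0.1\eta$.

(iii) We first show that
\begin{equation}\label{eq:radial}
\|a\|^2\ge2\rho\quad\Longrightarrow\quad g\ge\|a\| .
\end{equation}
We may assume $a\ne0$. Then $\lambda\ge3\Lambda/4$ and $\iota\le\sqrt\rho\le\|a\|$. By \eqref{eq:gradV} and \eqref{eq:two}, $g\ge(3\Lambda/4-6\sqrt{L_V}-1)\|a\|\ge\|a\|$, as claimed.

Consequently $E\le2\rho+g^2$ at every point, and $u\le\Lambda(2\rho+g^2)+\rho+g^2/4\le3\Lambda(\rho+g^2)$. Now let $\xi\ge2h$. If $\|a\|^2\ge2\rho$, then $\rho\le g^2$ by \eqref{eq:radial}. Otherwise $\xi<\pi/2$ and $\partial_rE\ge\frac12$. In that case \eqref{eq:dxi} gives $g\ge\Lambda\sqrt\rho\,\sin\xi\ge h\sqrt\rho$.

(iv) Here $\rho\ge\frac12$. By \eqref{eq:two}, all of $a_1,\dots,a_K,\xi$ are at least $-2h$. We claim that, for some $k\le K$,
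\begin{equation}\label{eq:push}
(\alpha\nabla_aV+\iota e_1)_k\ge\tfrac\alpha{64}\max\{a_k,2h\}.
\end{equation}
If $a_1<2h$, then $\iota\ge h/32$ and we take $k=1$. Otherwise Lemma~\ref{lem:chain}(iii) supplies an index $k\le K+1$. It cannot be $K+1$, because \eqref{eq:dxi} would then give $g\ge\beta h/8>\tau h$. This proves \eqref{eq:push}.

Since $g\le\tau h\le\alpha h/64$, relations \eqref{eq:da} and \eqref{eq:push} give $\lambda a_k\ge\frac\alpha{128}\max\{a_k,2h\}$. Hence $\lambda\ge\alpha/128$. In particular $\lambda>0$, so $\|a\|^2>\rho\ge\frac12$. By \eqref{eq:radial}, also $\|a\|^2<2$. Now \eqref{eq:two} reads
\begin{equation}\label{eq:mult}
\lambda\|a\|\le\alpha\|\nabla V\|+2h,
\end{equation}
and we use this in both directions.

First, \eqref{eq:mult} gives $\|\nabla V\|\ge\frac1{128\sqrt2}-\frac2\Lambda\ge\frac1{200}$. By \eqref{eq:gradV}, $V\ge8\eta$, and so $\psi(V)=\eta$. Then \eqref{eq:dxi} yields $1-\rho(\tilde\xi)\le8g/\eta\le\tau$. This is the second assertion, and it implies $\omega\le\tau$.

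Second, \eqref{eq:mult} and \eqref{eq:gradV} give $\lambda\le7\sqrt{L_V}$. With $A=\|a\|^2\in(\rho,2)$ we have $\lambda\ge\Lambda(A-\rho)/A$, and therefore
\[
\Lambda(E-\rho)=\frac{\Lambda A}2\Big(\frac{A-\rho}A\Big)^2\le\frac{\lambda^2}\Lambda\le\frac\eta{40}.
\]
Substitution in \eqref{eq:u} gives $u\le\Lambda+\eta/40-(1-\tau)\eta+2h^2\le\Lambda-0.95\eta$.
\end{proof}

We next join $J$ blocks at the scales $\tau_j=\tau^{j-1}$. Block $j$ has normalized variables $(a^j,\xi_j,b^j,\tilde\xi_j)$. The actual Euclidean coordinates are
\[
\mathbf a=(\tau_ja^j)_{j\le J},\qquad \boldsymbol\xi=(\tau_j\xi_j)_{j\le J},\qquad \mathbf b=(\tau_jb^j)_{j\le J},\qquad \tilde{\boldsymbol\xi}=(\tau_j\tilde\xi_j)_{j\le J}.
\]
Let $u_j,\bar u_j,g_j$ be the quantities of Lemma~\ref{lem:block} for block $j$, with $\xi^\circ=\xi_{j-1}$ and the constant $\xi_0=\pi/2$. Put
\[
U=\sum_{j=1}^J\tau_j^2u_j,\qquad \bar U=\sum_{j=1}^J\tau_j^2\bar u_j,\qquad \Gamma=\Big(\sum_{j=1}^J\tau_j^2g_j^2\Big)^{1/2}.
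\]
Each term $\tau_j^2u_j$ is $O(1)$-smooth in the actual coordinates, since $\tau_j\le\tau_{j-1}$. Each coordinate occurs in at most two terms, so $U$ is $O(1)$-smooth. The function $\bar U$ depends only on $(\mathbf a,\boldsymbol\xi)$. By Lemma~\ref{lem:block}(i),
\begin{equation}\label{eq:follower}
0\le U\le\bar U\le2U,\qquad \bar U-U\le Cn\big(\|\nabla_{\mathbf b}U\|^2+\|\mathbf b_-\|^2\big).
\end{equation}

\begin{lemma}\label{lem:dich}
At every point, at least one of the following holds:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $U\le CK\Gamma^2$;
\item for some $j$, we have $U\le\tau_j^2(\Lambda-0.9\eta)$ and $\rho(\tilde\xi_j)\ge1-\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $h^{-2}=K/\tau^2$. If all $\xi_j\ge2h$, then Lemma~\ref{lem:block}(iii) gives $U\le6\Lambda\Gamma^2/h^2$, which is (a). Otherwise let $j$ be the first index with $\xi_j<2h$. Use Lemma~\ref{lem:block}(iii) with $\rho(\xi_i)\le g_i^2/h^2$ for $i<j$ and $\rho(\xi_i)\le1$ for $i\ge j$. This gives
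\begin{equation}\label{eq:rest}
U-\tau_j^2u_j\le6\Lambda\big(\Gamma^2/h^2+\tau^2\tau_j^2\big),\qquad U\le6\Lambda\big(\Gamma^2/h^2+\tau_j^2\big).
\end{equation}
If $\Gamma\ge\tau\tau_jh$, the second inequality gives (a).

Suppose that $\Gamma<\tau\tau_jh$. Then $g_j<\tau h$. Also $\rho(\xi_{j-1})\le\frac12$, because it is zero if $j=1$ and is at most $g_{j-1}^2/h^2\le\tau^2$ if $j>1$. Lemma~\ref{lem:block}(iv) now gives $\rho(\tilde\xi_j)\ge1-\tau$ and $u_j\le\Lambda-0.95\eta$. Since $12\Lambda\tau^2\le0.05\eta$, the first inequality in \eqref{eq:rest} gives (b).
\end{proof}

\subsection{The Hard Minimax Problem}

Let $W$ and $\bar W$ be built exactly as $U$ and $\bar U$, but with $K$ and $n$ exchanged. The leader variables of $W$ are $(\tilde{\mathbf a},\tilde{\boldsymbol\xi})$, its delay variables are $\tilde{\mathbf b}$, and its follower's keys are $\boldsymbol\xi$. Thus the two copies share only the keys. The players are
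\[
w=(\mathbf a,\boldsymbol\xi,\tilde{\mathbf b}),\qquad y=(\tilde{\mathbf a},\tilde{\boldsymbol\xi},\mathbf b).
\]
Put
\[
\theta=\frac{\Lambda-0.9\eta}{\Lambda-0.2\eta},\qquad \theta'=\frac{\Lambda-1.1\eta}{\Lambda-0.9\eta}.
\]
Then $0<\theta<\theta'<1$, because $(\Lambda-1.1\eta)(\Lambda-0.2\eta)-(\Lambda-0.9\eta)^2=0.5\eta\Lambda-0.59\eta^2>0$.

Define $F$ on $[0,\infty)^2$ by $F(0,0)=0$ and, elsewhere,
\[
d=\frac1{1-\theta}\Big(\frac{\min\{U,W\}}{\max\{U,W\}}-\theta\Big)_+\in[0,1],\qquad
F(U,W)=\begin{cases}\phantom{-}U(1-d^2),&U\ge W,\\ -W(1-d^2),&U\le W.\end{cases}
\]
This function is homogeneous of degree one and antisymmetric, and $-W\le F\le U$. For $U\ge W$, differentiation gives
\[
F_W=-\frac{2d}{1-\theta},\qquad F_U=1-d^2+\frac{2d}{1-\theta}\cdot\frac WU\ge1+d^2 .
\]
On the diagonal these equal $\mp2/(1-\theta)$, so by antisymmetry the gradients of the two branches agree there. Hence $F$ satisfies the hypothesis of Lemma~\ref{lem:smooth}(iii), and
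\begin{equation}\label{eq:F}
F_U\ge1,\ \ F_W\le-d\quad\text{if }U\ge W;\qquad F_U\ge d,\ \ F_W\le-1\quad\text{if }U\le W .
\end{equation}
The hard payoff is
\begin{equation}\label{eq:hard}
\M(w,y)=F(U,W)+\|\tilde{\mathbf b}_-\|^2-\|\mathbf b_-\|^2 .
\end{equation}

\begin{theorem}\label{thm:PL}
The payoff \eqref{eq:hard} is $O(1)$-smooth, and at every point
\[
\M(w,y)-\inf\M(\cdot,y)\le CK\|\nabla_w\M\|^2,\qquad \sup\M(w,\cdot)-\M(w,y)\le Cn\|\nabla_y\M\|^2 .
\]
\end{theorem}

\begin{proof}
Smoothness follows from Lemma~\ref{lem:smooth}(iii). Exchanging the players, and $K$ with $n$, turns $\M$ into $-\M$. So it suffices to prove the first inequality.

We have $F\ge-W\ge-\bar W$, and $\bar W$ depends only on $y$. Hence
\[
\M(w,y)-\inf\M(\cdot,y)\le\Delta+\|\tilde{\mathbf b}_-\|^2,\qquad \Delta:=F(U,W)+\bar W\le U+2W .
\]
If $U=W=0$, then $\Delta=0$ and $\|\nabla_w\M\|=2\|\tilde{\mathbf b}_-\|$, and we are done. Assume from now on that $U+W>0$.

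There is no cancellation in $\nabla_w\M$. Its component along the $j$th block of $\mathbf a$ is $F_U\tau_j\nabla_au_j$. Its component along the $j$th key is the sum of $F_U\tau_j\partial_\xi u_j$, a term from $u_{j+1}$ (if $j<J$) and a term from $W$. All of these are nonpositive, by \eqref{eq:F} and the monotonicity in Lemma~\ref{lem:block}. Its component along $\tilde{\mathbf b}$ is the sum of the nonpositive vectors $F_W\nabla_{\tilde{\mathbf b}}W$ and $-2\tilde{\mathbf b}_-$. Therefore
\begin{equation}\label{eq:nocancel}
\|\nabla_w\M\|^2\ge F_U^2\Gamma^2+F_W^2\|\nabla_{\tilde{\mathbf b}}W\|^2+4\|\tilde{\mathbf b}_-\|^2 .
\end{equation}
It remains to show that $\Delta\le CK\|\nabla_w\M\|^2$. The analogue of \eqref{eq:follower} for $W$ has $K$ in place of $n$. Combined with \eqref{eq:nocancel}, it shows that
\begin{equation}\label{eq:lag}
|F_W|\ge\theta'-\theta\quad\Longrightarrow\quad \bar W-W\le CK\|\nabla_w\M\|^2 .
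\end{equation}

\emph{Case 1: $U\le\theta W$.} Here $F=-W$ and $|F_W|\ge1$. So $\Delta=\bar W-W$, and \eqref{eq:lag} applies.

\emph{Case 2: $U>\theta W$ and alternative (a) of Lemma~\ref{lem:dich} holds.} If $U\ge W$, then $\Delta\le3U\le CKF_U^2\Gamma^2$. If $U\le W$, then $\Delta=d^2W+(\bar W-W)$. The first term is at most $F_U^2U/\theta\le CKF_U^2\Gamma^2$, and the second is covered by \eqref{eq:lag}. In either situation \eqref{eq:nocancel} completes the estimate.

\emph{Case 3: $U>\theta W$ and alternative (b) holds, with index $j$.} Since $\rho(\tilde\xi_j)\ge1-\tau$, we may apply Lemma~\ref{lem:block}(ii) to block $j$ of $W$. The other blocks are nonnegative, so
\[
W\ge\tau_j^2(\Lambda-1.1\eta)\ge\theta'U,\qquad \bar W\ge\tau_j^2(\Lambda-0.1\eta).
\]
The first inequality and \eqref{eq:F} give $|F_W|\ge\theta'-\theta$. On the other hand, $W<U/\theta\le\tau_j^2(\Lambda-0.2\eta)$, and so $\bar W-W\ge0.1\eta\tau_j^2$. Thus
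\[
\Delta\le U+2W\le3\Lambda\tau_j^2\le\frac{30\Lambda}\eta(\bar W-W),
\]
and \eqref{eq:lag} finishes the proof.
\end{proof}

\subsection{Proof of the Lower Bound}

Write $a^j_{K+1}=\xi_j$, and assign the depths
\[
\operatorname{depth}(a^j_k)=(j-1)(Kn+1)+(k-1)n+1\quad(1\le k\le K+1),\qquad
\operatorname{depth}(b^j_{k,i})=\operatorname{depth}(a^j_k)+i .
\]
Do the same for $\tilde{\mathbf a},\tilde{\boldsymbol\xi},\tilde{\mathbf b}$, with $K$ and $n$ exchanged. Then $\xi_j$ and $\tilde\xi_j$ have the same depth, namely $j(Kn+1)$.

\begin{lemma}\label{lem:graded}
The payoff \eqref{eq:hard} is graded. Moreover, $0<\Gap(0,0)\le8\Lambda$, and $\Gap(w,y)\ge\Lambda\tau_J^2/2$ whenever $\xi_J=0$.
\end{lemma}

\begin{proof}
Take a point whose coordinates of depth greater than $t$ vanish, and a coordinate of depth greater than $t+1$. By symmetry we may assume that it belongs to $\mathbf a$, $\boldsymbol\xi$ or $\mathbf b$. This coordinate is zero, so the squared norms and squared negative parts contribute nothing to its partial derivative. We check the remaining terms, omitting the block index.
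\begin{itemize}
\item For $b_{k,1}$, we have $a_k=0$, so the $k$th summand of $V$ does not depend on $b_k$. The same holds for $b_{k,i}$ with $i\ge2$ if $a_k\le0$. If $a_k>0$ and $i\ge2$, then $b_{k,i-1}=b_{k,i}=0$, and $\partial_{b_{k,i}}q_k=0$ because $\sigma(0)=\sigma'(0)=0$.
\item For $a_k$ with $2\le k\le K+1$, the $k$th summand of $V$, if there is one, has zero gradient at $a_k=0$. Also $b_{k-1,i}=0$ for all $i\ge n$. So either $a_{k-1}\le0$, or $q_{k-1}\ge\frac12$ and $\gamma_{k-1}=1$. In both cases the contribution \eqref{eq:next} of the preceding summand vanishes.
\item The key $\xi=a_{K+1}$ also enters through $\rho(\xi)$ and through $\omega$. These contributions vanish because $\rho'(0)=0$ and $\tilde\xi=0$.
\item For $a_1$, the first summand of $V$ again has zero gradient. The block is not the first one, since $\operatorname{depth}(a^1_1)=1$. Hence $\xi^\circ=0$ and $\iota=0$.
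\end{itemize}
So the partial derivatives of $U$ and $W$ vanish, and with them that of $\M$.

Choosing $\tilde{\mathbf a}=0$, $\mathbf b=0$ and all $\tilde\xi_j=\pi/2$ gives $W=0$. For this $y$ we have $\M\ge U\ge\tau_J^2\Lambda\rho(\xi_J)/2$, by Lemma~\ref{lem:block}(i). Symmetrically, $\inf\M(\cdot,y)\le0$ for every $y$. This proves the lower bounds on the gap. At the origin, the inequalities $-\bar W\le F\le\bar U$ give
\[
\Gap(0,0)\le\bar U(0)+\bar W(0)\le2(\Lambda+1)\sum_j\tau_j^2\le8\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
By Theorem~\ref{thm:PL}, there is an absolute constant $\kappa_0\ge1$ such that \eqref{eq:hard} satisfies (A1) and (A2) with condition numbers at most $\kappa_0K$ and $\kappa_0n$. Given $\kappa_1,\kappa_2\ge\kappa_0$, take $K=\lfloor\kappa_1/\kappa_0\rfloor$ and $n=\lfloor\kappa_2/\kappa_0\rfloor$. A positive multiple of \eqref{eq:hard} then satisfies (A1) and (A2) with the prescribed $L,\mu_1,\mu_2$.

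Let $J$ be the largest integer with $\tau^{2(J-1)}>16\varepsilon$. Then $J\ge1$ and $\tau^{2J}\le16\varepsilon$, so $J$ has the order of $\log(1/\varepsilon)$. Consider any deterministic method that makes at most $T=JKn$ queries. The key $\xi_J$ has depth greater than $T$. By Lemmas~\ref{lem:resist} and \ref{lem:graded}, there is a rotated copy of the payoff, in dimension $O(JKn)$, on which the output has $\xi_J=0$. For this output,
\[
\frac{\Gap(\hat w,\hat y)}{\Gap(0,0)}\ge\frac{\tau_J^2}{16}>\varepsilon .
\]
Hence $\mathcal N(\kappa_1,\kappa_2,\varepsilon)>JKn\ge c\,\kappa_1\kappa_2\log(1/\varepsilon)$.
\end{proof}

\section{Applications}

\subsection{Fixed-Time Convergence and Its Sampling Cost}

We equip the model \eqref{model} with time-varying gains of the type used in \cite{KVA}. Let $\frac12<p_1<1<p_2$, and let $\Upsilon_1,\Upsilon_2$ be positive and continuous on $[t_0,\infty)$. Consider
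\begin{equation}\label{eq:fxt}
\dot X=\big(\Upsilon_1(t)\,\mathcal D^{p_1-1}+\Upsilon_2(t)\,\mathcal D^{p_2-1}\big)\mathcal R(X),
\end{equation}
with right-hand side zero where $\mathcal D=0$. The right-hand side is continuous, because $\|\mathcal R\|\le\mathcal D^{1/2}$.

\begin{corollary}\label{cor:fxt}
Assume (A1) with $L=1$ and (A2), and put $\Theta_i=\frac1{16}(322\kappa_1\kappa_2)^{-p_i}$. Suppose that $t_0<t_1<\mathcal T$ satisfy
\[
\int_{t_0}^{t_1}\Upsilon_2(s)\,ds\ge\frac1{\Theta_2(p_2-1)},\qquad \int_{t_1}^{\mathcal T}\Upsilon_1(s)\,ds\ge\frac1{\Theta_1(1-p_1)} .
\]
Then, along every solution of \eqref{eq:fxt}, the pair $(w(t),y(t))$ is a constant saddle point for $t\ge\mathcal T$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:lyap} gives $\dot{\mathfrak V}\le-\Theta_1\Upsilon_1\mathfrak V^{p_1}-\Theta_2\Upsilon_2\mathfrak V^{p_2}$. Inequality \eqref{eq:euler} is valid from any starting point, so $\mathcal D\le512L_1\mathfrak V$ everywhere. Hence the speed is bounded on bounded time intervals, and solutions exist for all $t\ge t_0$. Integrating the second term on $[t_0,t_1]$ gives $\mathfrak V\le1$ at time $t_1$. Integrating the first on $[t_1,\mathcal T]$ gives $\mathfrak V=0$ from time $\mathcal T$ on. Then $\mathcal D=0$, so the state is at rest and its gap is zero.
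\end{proof}

\begin{remark}
Every deterministic discretization of a neurodynamic model that reads only $\M$ and $\nabla\M$ is a first-order method, whatever its gains and auxiliary states. Suppose that it achieves the relative accuracy $\varepsilon$ by time $\mathcal T$ on the whole class (A1)--(A2). For the parameters of Theorem~\ref{thm:main}, it must then, on some instance, sample at an average rate of at least $c\,\kappa_1\kappa_2\log(1/\varepsilon)/(\mathcal T-t_0)$.
\end{remark}

\subsection{Blockwise Strongly Pseudomonotone Problems}\label{sec:block}

A map $G$ is \emph{$\zeta$-strongly pseudomonotone} if $\langle G(x),x'-x\rangle\ge0$ implies $\langle G(x'),x'-x\rangle\ge\zeta\|x'-x\|^2$.

\begin{lemma}\label{lem:pseudo}
Assume (A1). Suppose that $\nabla_w\M(\cdot,y)$ is $\zeta_1$-strongly pseudomonotone on $\R^l$ for every $y$, and that $-\nabla_y\M(w,\cdot)$ is $\zeta_2$-strongly pseudomonotone on $\R^m$ for every $w$. Then (A2) holds with $\mu_i=\zeta_i^2/L$.
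\end{lemma}

\begin{proof}
Let $f=\M(\cdot,y)$, and let $x^*$ minimize $f$ on a closed ball about $0$ of radius greater than $\|\nabla f(0)\|/\zeta_1$. Then $\langle\nabla f(x^*),-x^*\rangle\ge0$, so $\langle\nabla f(0),-x^*\rangle\ge\zeta_1\|x^*\|^2$. Hence $x^*$ is an interior point and $\nabla f(x^*)=0$. It follows that $\langle\nabla f(x),x-x^*\rangle\ge\zeta_1\|x-x^*\|^2$ for all $x$. So $x^*$ is a global minimizer, and
\[
f(x)-f(x^*)\le\frac L2\|x-x^*\|^2\le\frac L{2\zeta_1^2}\|\nabla f(x)\|^2 .
\]
The other player is treated in the same way.
\end{proof}

After division of $\M$ by $L$, Corollary~\ref{cor:fxt} therefore gives FXT convergence for these problems without joint pseudomonotonicity of $\Upsilon$. We do not claim the lower bound of Theorem~\ref{thm:main} for this smaller class.

\section{An Example}\label{sec:ex}

The following example shows that, under the hypotheses of Lemma~\ref{lem:pseudo}, a common gain alone cannot replace the proximal center in \eqref{eq:fxt}.

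\begin{example}
Let $l=m=1$, and let $(r,\vartheta)$ be the polar coordinates of $(w,y)$. Choose a smooth $2\pi$-periodic function $\chi$ that equals $1$ near every multiple of $\pi/2$ and satisfies $I:=\int_0^{2\pi}\chi(\vartheta)\cos^22\vartheta\,d\vartheta<0$. For small $\delta>0$, put
\[
\M(w,y)=wy+\delta\,\chi(\vartheta)(w^2-y^2).
\]
This function is homogeneous of degree two and smooth away from the origin, so (A1) holds.

In a double cone about the $w$-axis, $\partial_w\M$ equals $y+2\delta w$. Outside that cone, both expressions equal $y(1+O(\delta))$. So for small $\delta$, $\partial_w\M$ is $y+2\delta w$ times a factor of at least $\frac12$, and is therefore $\delta$-strongly pseudomonotone in $w$. The same argument applies to $-\partial_y\M$. Thus Lemma~\ref{lem:pseudo} and Corollary~\ref{cor:fxt} apply, and the origin is the only saddle point.

Now follow the flow of $-\Upsilon$, and write $k(\vartheta)=\chi(\vartheta)\cos2\vartheta$. Then
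\[
\dot\vartheta=1+O(\delta),\qquad \frac{d}{dt}\log r=\delta\big(k'\sin2\vartheta-2k\cos2\vartheta\big).
\]
Integration by parts shows that $\log r$ increases by $-4\delta I+O(\delta^2)>0$ in each revolution. All nonconstant orbits thus spiral outward. In particular, $\Upsilon$ is not pseudomonotone, since pseudomonotonicity would make $r$ nonincreasing. Without constraints or a nonsmooth term, the model of \cite{KVA} is a positive scalar multiple of $-\Upsilon$, and so moves forward along these same orbits. Whatever its gains, it converges to the saddle point from no other initial state.
\end{example}

\section{Conclusion}

For smooth unconstrained minimax problems under the two-sided PL condition, the deterministic first-order complexity in unrestricted dimension is $\Theta(\kappa_1\kappa_2\log(1/\varepsilon))$, once both condition numbers exceed an absolute constant and $\varepsilon<1/16$. The costs of the two players multiply, although each player alone can always reach a global best response at a linear rate. The Euler scheme of a proximal neurodynamic model attains the bound, and a time-varying version of that model converges in fixed time.

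The lower bound uses deterministic methods and payoffs that have a Lipschitz gradient but are not twice differentiable. Whether it persists for randomized methods, or for payoffs with a Lipschitz Hessian, is left open.

\end{document}
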